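# Sharp Thresholds of Rényi Common Entropy for Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much entropy a hidden confounder may have before causation between two discrete variables becomes indistinguishable from spurious correlation. For uniformly sampled mechanisms, Kocaoglu et al. answered this question for Rényi entropy of order 0. For Shannon entropy they treated binary variables with confounder entropy tending to zero. We find the threshold for every order $r>0$. If the smaller observed alphabet has $N$ states, it is $\frac{2-2r}{2-r}\ln N$ for $r<1$, it is $3\ln\ln N-2\ln\ln\ln N+\ln\frac{16}{81}$ for $r=1$, and it is $\frac{r}{r-1}\ln2$ for $r>1$. The first is sharp up to $O(1)$ and the other two up to $o(1)$. The thresholds follow from asymptotic formulas for Rényi common entropy that hold for every confounder distribution, and one explicit algorithm attains these formulas. We also extend the binary result to all fixed alphabets, with the exact order of the error probability.

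## 1 Introduction

A dependence between two measured quantities supports an intervention only if one of them affects the other. When experiments are unavailable, this must be decided from the joint distribution. Some assumption is then needed, since a sufficiently rich hidden common cause can produce any joint distribution.

Kocaoglu, Shakkottai, Dimakis, Caramanis and Vishwanath [1] proposed assuming that the hidden cause $Z$ has small Rényi entropy. They compare the *latent graph* $X\leftarrow Z\to Y$ with the *triangle graph*, which adds the edge $X\to Y$, and the *direct graph*, which has only that edge. Their statistic is the Rényi common entropy $G_r(X,Y)$, the least order-$r$ entropy of a variable that renders $X$ and $Y$ conditionally independent.

They prove two identifiability theorems for random mechanisms. For $r=0$, the triangle and direct graphs almost surely have the largest possible value of $G_0$ [1, Theorem 2]. For $r=1$ and binary $X,Y$, the probability that $G_1(X,Y)>H(Z)$ tends to 1 as $H(Z)\to0$ [1, Theorem 3]. Larger alphabets are left to a conjecture. Common entropy has since been shown to be NP-hard to compute [2]. Section 5.2 reviews the literature.

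In this work we ask: *for each order $r$, how large can the bound on $H_r(Z)$ be while the latent graph remains identifiable?* Our contributions are the following.

- In Section 2, we determine $G_r(X,Y)$ asymptotically for every $r\in(0,\infty]$, every distribution of $Z$, and every ratio of alphabet sizes. We give an algorithm, *LayerSearch*, that attains these values.
- In Section 3, we prove our main result, Theorem 4, which gives the sharp identifiability threshold for every order. No decision rule succeeds above it.
- Also in Section 3, we extend [1, Theorem 3] to all fixed alphabets with matching bounds on the error. We then find the best constant in [1, Conjecture 1] under an entropy bound on $Z$.

**Notation:** $X,Y,Z$ take values in $[m],[n],[k]$, with $m,n\ge2$. We put $N=\min\{m,n\}$ and $\ell=\ln N$. Entropies are in nats, $H_r(q)=\frac1{1-r}\ln\sum_iq_i^r$, and $H=H_1$. For $r>1$ let $r'=r/(r-1)$, with $\infty'=1$. The distribution of $Z$ is $\pi_1\ge\pi_2\ge\cdots$, padded with zeros, and $\sigma=\|\pi\|_2=e^{-H_2(Z)/2}$. The variables $A,A_1,A_2,\dots$ are independent standard exponentials.

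Unless stated otherwise, limits are taken with $r$ fixed, along an arbitrary sequence $(m,n,\pi)$ with $N\to\infty$. The statements are therefore uniform in $\pi$ and $m/n$. We write $U\sim u$ if $U/u\to1$ in probability. The terms $O_P(1)$ and $o_P(1)$ are bounded and vanishing in probability. $C$ denotes an absolute constant that may change between lines.

## 2 Rényi Common Entropy of Random Causal Models

**Definition 1** ([1]; for $r=1$, [3]). A finite-valued variable $W$ is *admissible* for $p(x,y)$ if $X\perp\!\!\!\perp Y\mid W$. The Rényi common entropy $G_r(X,Y)$ is the infimum of $H_r(W)$ over admissible $W$.

**Definition 2** (Uniform generative model, UGM [1]). Fix $\pi$. Draw $a_z=p(X|z)$ and $b_{xz}=p(Y|x,z)$ independently and uniformly from their simplices, and set
$$p(x,y)=\sum_z\pi_z\,a_z(x)\,b_{xz}(y).$$
This is the triangle graph. The direct graph is the case $\pi_1=1$.

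Our formulas are expressed through a deterministic function of $\pi$, which we call its *profile*:
$$\varphi(t)=\sup_{\lambda>0}\frac{\sum_z\mathbb E\ln(1+\lambda\pi_zA)-t}{\lambda},\qquad \psi(t)=1-\varphi(t),\qquad t\ge0. \tag{1}$$

The profile measures how much of $p$ a latent with few states leaves unexplained. Let $\tau(s)$ be the infimum, over admissible $W$, of the probability outside the $s$ likeliest states of $W$. This is the mixture index of fit [4] of the $s$-class latent model. Theorem 2 of [1] says that $\tau(s)>0$ for $s<N$. We find its size.

**Theorem 1.** *Under UGM, if $N/s\to\infty$, then $\tau(s)\sim\psi(\ln(N/s))$.*

Different orders of entropy are governed by different ranges of $s$. For $r<1$ the relevant range is $s$ close to $N$. For $r=1$ all scales contribute, and for $r>1$ only the two extremes do.

**Theorem 2.** *Under UGM, for every distribution of $Z$:*

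*(a) If $0<r<1$, then*
$$G_r(X,Y)=\Big[\ell-\frac{r}{2-2r}H_2(Z)\Big]_++O_P(1).$$

*(b) If $r=1$, then*
$$G_1(X,Y)\sim\int_0^{\ell}\psi(t)\,dt+\psi(\ell)\ln\frac1{\psi(\ell)}.$$

*(c) If $1<r\le\infty$, then*
$$G_r(X,Y)\sim\min\Big\{\ell,\ r'\ln\frac1{\varphi(\ell)}\Big\}.$$

For example, let $Z$ be uniform, and evaluate the profile using Lemma 1. If $k/\ell\to\infty$ and $k=N^{o(1)}$, then $G_1\sim\frac43\ell^{3/2}/\sqrt k$. If $k$ is fixed and $r>1$, then $G_r\sim\min\{1,r'/k\}\,\ell$.

### LayerSearch: An Algorithm for Attaining Rényi Common Entropy

An admissible $W$ amounts to a decomposition of the matrix $p$ into nonnegative rank-one pieces, whose masses are the probabilities of $W$. Algorithm 1 slices $p$ into layers by height. Low layers have few holes and can be covered by a few wide pieces. Higher layers need more pieces.

Suppose the smaller alphabet is split into blocks. The *segment* of a cell $(x,y)$ is the set of cells obtained by letting its coordinate in that alphabet range over its block.

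> **Algorithm 1: LayerSearch**
>
> 1. **Input:** a positive table $p(x,y)$ with $N\ge3$. Set $V=mn\,p$ and $T=\lceil\ell+3\ln\ell\rceil$.
> 2. Set $s_0=N$, $s_T=1$, and $s_i=\lceil i^2Ne^{-i}\rceil$ for $0<i<T$. For layer $i$, split the smaller alphabet into $s_i$ blocks of size at most $\lceil N/s_i\rceil$.
> 3. For each row $x$ and $t\in[T]$, compute
> $$h_x(t)=\sup_{\lambda>0}\ -\frac1\lambda\Big(t+\ln\frac1n\sum_ye^{-\lambda V_{xy}}\Big).$$
> 4. For $0<i<T$, set $L^i_{xy}=h_x(i)-h_x(i+1)$ if $V_{x'y'}\ge h_{x'}(i)$ at every cell $(x',y')$ in the segment of $(x,y)$. Otherwise set $L^i_{xy}=0$.
> 5. Set $L^T_{xy}=h_x(T)\min\{1,\ \min_{(x',y')}V_{x'y'}/h_{x'}(T)\}$, where $(x',y')$ ranges over the segment of $(x,y)$.
> 6. Set $L^0=V-\sum_{i\ge1}L^i$.
> 7. **Output:** the variable $W$ with one state for each block of each layer $L^i/(mn)$.

Line 3 consists of $mT$ scalar maximizations, each concave in $1/\lambda$. The other lines use $O(mn\ln N)$ arithmetic operations. The algorithm needs neither $\pi$ nor $r$.

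**Theorem 3.** *The output $W$ is admissible. Under UGM, Theorem 2(a,b) holds with $H_r(W)$ in place of $G_r$, and Theorem 2(c) holds with $\min\{H_r(W),H_r(X),H_r(Y)\}$ in place of $G_r$.*

The proofs are in Sections 5.3–5.5.

## 3 Sharp Thresholds for Identifying Correlation without Causation

We keep the setting of [1]. The joint distribution is known, and explanations through a low-entropy mediator are excluded. We take the causal edge to be $X\to Y$; the other direction is symmetric.

**Assumption $(r,\theta)$** ([1, Assumption 1]). The variable $Z$ that collects all confounders satisfies $H_r(Z)<\theta$.

Under this assumption every latent graph has $G_r<\theta$. The rule that answers "latent graph" exactly when $G_r<\theta$ therefore never misses one. Its worst-case error on the triangle and direct graphs is
$$\mathrm{Err}_r(\theta)=\sup_{\pi:\,H_r(\pi)<\theta}\ \mathbb P\big(G_r(X,Y)<\theta\big).$$
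No other rule that never misses a latent graph has smaller error. Indeed, whenever $G_r<\theta$, some latent graph satisfying the assumption produces exactly the same $p(x,y)$.

**Theorem 4 (Main result).** *Define*
$$\theta_r^*=\begin{cases}\dfrac{2-2r}{2-r}\,\ln N,&0<r<1,\\[2mm] 3\ln\ln N-2\ln\ln\ln N+\ln\dfrac{16}{81},&r=1,\\[2mm] r'\ln2,&1<r\le\infty.\end{cases}$$
*For $r\ge1$, let $\Delta$ be any positive constant. For $r<1$, let $\Delta\to\infty$ arbitrarily slowly. Then, as $N\to\infty$,*
$$\mathrm{Err}_r(\theta)\to0\ \text{ if }\ 0<\theta\le\theta_r^*-\Delta,\qquad \mathrm{Err}_r(\theta)\to1\ \text{ if }\ \theta\ge\theta_r^*+\Delta.$$

At $r=0$ the first formula gives $\ln N$, the threshold of [1, Theorem 2]. Every order below 1 tolerates a confounder with polynomially many equally likely states. Shannon entropy tolerates about $\frac{16}{81}(\ln N)^3/(\ln\ln N)^2$ such states, and orders above 1 tolerate a bounded number.

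Next we consider the regime of [1, Theorem 3], in which the alphabets are fixed and the entropy bound vanishes.

**Theorem 5.** *Fix $m,n\ge2$. As $\theta\to0$, with constants depending only on $m$ and $n$,*
$$\mathrm{Err}_1(\theta)=\begin{cases}\Theta(\theta^{m-1}),&n=2,\\ \Theta\big((\theta/\ln(1/\theta))^{m-1}\big),&n\ge3.\end{cases}$$

Taking $m=n=2$ and $\theta=2H(Z)$ recovers [1, Theorem 3], now with error $O(H(Z))$ uniformly in $k$.

Finally, Conjecture 1 of [1] predicts that $G_1>\alpha\min\{H(X),H(Y)\}$ with high probability, for a constant $\alpha>0$ and arbitrary $\pi$. Theorem 2(b) gives the best $\alpha$ for each $\pi$. Under an entropy bound it takes a simple form.

**Corollary 1.** *Fix $\gamma>0$. If $H(Z)\le\gamma\ln\ln N$, then*
$$\frac{G_1(X,Y)}{\min\{H(X),H(Y)\}}\ge1-\gamma-o_P(1).$$
*For some $\pi$ satisfying this bound, the ratio converges in probability to $[1-\gamma]_+$.*

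We do not address the polynomial rate for the failure probability that the conjecture also asks for.

## 4 Conclusions

We computed the Rényi common entropy of random causal models for every order and every confounder distribution. This locates the exact point at which an entropy assumption stops separating causation from confounding. The results concern the population distribution under UGM. LayerSearch is asymptotically optimal on that model, but we make no claim about it on arbitrary tables, including those from the latent graph.

## 5 Appendix

### 5.1 Detailed Background

Write $w_{xz}=\pi_z\,m\,a_z(x)$ and $\rho_x=\sum_zw_{xz}$. Then
$$V_{xy}=mn\,p(x,y)=\sum_zw_{xz}\,n\,b_{xz}(y),$$
and row $x$ of $V$ has average $\rho_x$. Angle brackets denote the average over all cells, so $\langle V\rangle=\langle\rho\rangle=1$. For a random variable, $\|\cdot\|_K$ is the $L^K$ norm.

Any nonnegative $m\times n$ matrix splits into $N$ nonnegative pieces of rank at most one, namely its rows or its columns. Hence $1-\tau(s)$ is the supremum of $\langle L\rangle$ over matrices $L\le V$ that are sums of $s$ such pieces.

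**Simplex coordinates.** A coordinate of a uniform point of the simplex in $\mathbb R^d$, multiplied by $d$, has the law of $f_d(A)$, where
$$f_d(u)=d\,(1-e^{-u/(d-1)}).$$
The function $f_d$ is 2-Lipschitz and satisfies $u-u^2/d\le f_d(u)\le2u$. For $0\le\xi<1$,
$$\mathbb Ef_d((1-\xi)A)=\frac{d(1-\xi)}{d-\xi}\le1-(1-1/d)\xi. \tag{2}$$
A uniform point of the simplex is a normalized vector of independent exponentials, and it is independent of their sum. So $A$ has the law of $f_d(A)$ times an independent variable of mean one. By Jensen's inequality,
$$\mathbb EF(f_d(A))\le\mathbb EF(A)\quad\text{for convex }F. \tag{3}$$
In particular, $\operatorname{Var}\rho_x\le\sigma^2$, $\mathbb E(V_{xy}-\rho_x)^2\le2\sigma^2$, and $\|V_{xy}\|_K\le\|A\|_K^2$.

**Negative association** [5]. Dirichlet vectors are negatively associated. The property passes to independent unions, and to nondecreasing functions of disjoint sets of coordinates. Negatively associated variables $U_i$ have nonpositive covariances and satisfy $\mathbb P(U_i>u_i\ \forall i)\le\prod_i\mathbb P(U_i>u_i)$. Thus the array $w$ is negatively associated, and so is the array $V$ given $w$.

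**Warren's theorem** [6]. A list of $K$ real polynomials of degree at most $d$ in $D\le K$ variables takes at most $(4edK/D)^D$ sign patterns in $\{\pm1\}^K$.

We also use the following consequence of $\mathbb E|U-u|=\mathbb E(U-u)+2\mathbb E(u-U)_+$, for $U\ge0$ and $u>0$:
$$U\ge(1-o_P(1))u\ \text{ and }\ \mathbb EU\le(1+o(1))u\quad\Longrightarrow\quad U\sim u. \tag{4}$$

### 5.2 Detailed Related Work

**Common Entropy:** Kumar, Li and El Gamal [3] introduced $G_1$ and computed it for binary pairs. Yu and Tan [7] study Rényi versions in connection with exact common information. Li and El Gamal [8] bound $G_1$ for log-concave densities by cutting the region under the density into dyadic cubes. LayerSearch follows their idea of a multiscale product decomposition, with heights and widths set by the lower tails of the entries. The hardness result [2] concerns worst-case tables.

**Causal Inference with Simple Latents:** The closest work is [1]. Compton et al. [9] use random mechanisms to identify the direction of an edge from its exogenous entropy, which is a different quantity. Zjawin, Wolfe and Spekkens [10] bound latent cardinality through nonnegative rank, which corresponds to $r=0$. For two variables, the inequalities of [11] give $G_1\ge I(X;Y)$. Under UGM this bound does not grow with $N$, since $I(X;Y)\le\ln\langle V^2\rangle=O_P(1)$.

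**Proof Techniques:** Counting sign patterns of low-rank matrices by real algebraic geometry goes back to Alon, Frankl and Rödl [12]. We combine it with Cramér's change of measure. The Chernoff thresholds in (1) and in Algorithm 1, and their dual form, are versions of the entropic value-at-risk [13].

### 5.3 Proof of Theorem 1

Put $\Lambda(u)=u-\ln(1+u)$ and $c(\xi)=-\xi-\ln(1-\xi)$. We have $c(\xi)\ge\xi^2/2$ on $[0,1)$ and $c(\xi)\le\xi^2$ on $[0,1/2]$. Also $c(u/(1+u))\le u^2/2$ for $u\ge0$.

With $U_z=\pi_zA$, definition (1) reads
$$\psi(t)=\inf_{\lambda>0}\frac{t+\sum_z\mathbb E\Lambda(\lambda U_z)}{\lambda}. \tag{5}$$
For a fixed nonzero vector $v\ge0$, define $\psi_v$ by (5) with $U_z=v_z$, and let $\varphi_v=\sum_zv_z-\psi_v$. When $v=(w_{xz})_z$ we write $\psi_x$ and $\varphi_x$.

**Lemma 1.**

*(a) For either choice of $U_z$ and $t>0$, the infimum (5) equals*
$$\max\Big\{\sum_z\mathbb E\,U_z\xi_z:\ \sum_z\mathbb E\,c(\xi_z)\le t\Big\},$$
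*where each $\xi_z\in[0,1)$ is a function of $U_z$. For some $\lambda$ attaining (5), the maximum is attained at $\xi_z=\lambda U_z/(1+\lambda U_z)$, with equality in the constraint.*

*(b) $\psi$ and $\psi_v$ are concave, nondecreasing, and zero at 0. The function $\varphi$ is positive and $\ln\varphi$ is convex. Moreover $\varphi\le\varphi_\pi\le2\varphi$.*

*(c) For $t\ge1$ we have $\sigma/2\le\psi(t)\le2\sigma\sqrt t$. For $t>0$, integers $K\ge1$, and $\sigma_K^2=\sum_z\min\{\pi_z,\pi_K\}^2$,*
$$\psi(t)\le\pi_1+2\Big(t\sum_{z\ge2}\pi_z^2\Big)^{1/2}, \tag{6}$$
$$\psi(t)\ge(1-1/K)\sum_{z\le K}\pi_z\quad\text{if }t\ge K\ln K, \tag{7}$$
$$\psi(t)\ge2\sigma_K\sqrt t\,\big(1-3\sqrt{t/K}\big). \tag{8}$$

*Proof.* (a) We have $u\xi-c(\xi)\le\Lambda(u)$, with equality at $\xi=u/(1+u)$. So the maximum is at most the infimum. The cost $\sum_z\mathbb Ec(\xi_z)$ of $\xi_z=\lambda U_z/(1+\lambda U_z)$ increases continuously from 0 to $\infty$ with $\lambda$. The two sides agree at the $\lambda$ whose cost is $t$.

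(b) The first sentence follows from (5). Substituting $1-\xi_z=e^{-\zeta_z}$ in (a) gives
$$\varphi(t)=\min\Big\{\sum_z\mathbb EU_ze^{-\zeta_z}:\ \zeta\ge0,\ \sum_z\mathbb E(e^{-\zeta_z}-1+\zeta_z)\le t\Big\}>0.$$
The constraint is convex in $\zeta$, and the objective is log-convex by Hölder's inequality. Hence $\ln\varphi$ is convex. Since $\mathbb E\ln A>-\ln2$, Jensen's inequality in $\ln A$ and in $A$ gives $\ln(1+u/2)\le\mathbb E\ln(1+uA)\le\ln(1+u)$. This yields $\varphi\le\varphi_\pi\le2\varphi$.

(c) Feasible $\xi$ satisfy $\sum_z\mathbb E\xi_z^2\le2t$, and $\mathbb EA^2=2$. Cauchy–Schwarz gives both upper bounds, using $\xi_1\le1$ for (6). For the bound $\sigma/2$, take $\xi_z=\pi_z/(2\sigma)$. For (7), take $\xi_z=1-1/K$ for $z\le K$ and zero otherwise.

For (8), assume $\sigma_K>0$. Put $\bar\pi_z=\min\{\pi_z,\pi_K\}\le\sigma_K/\sqrt K$ and $u_z=\sqrt t\,\bar\pi_zA/\sigma_K$. The choice $\xi_z=u_z/(1+u_z)\ge u_z-u_z^2$ costs at most $\sum_z\mathbb Eu_z^2/2=t$. Its value is at least $2\sigma_K\sqrt t-6t\sum_z\bar\pi_z^3/\sigma_K^2$, which gives (8). ∎

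By concavity, $\psi(t')/\psi(t)\to1$ whenever $t'/t\to1$. We use this without further comment. The next lemma compares the random row profiles with (1).

**Lemma 2.** *For $t>0$ we have $\mathbb E\psi_x(t)\le\psi(t)$, $\|\psi_x(t)\|_2\le6\psi(t)$, and $\langle\varphi_x(t)\rangle\ge(1-o_P(1))\varphi(t)$. If $t\to\infty$, then $\langle\psi_x(t)\rangle\sim\psi(t)$.*

*Proof.* For a fixed row, represent $w_{xz}=\pi_zf_m(A_z)$. Let $\lambda$ be optimal for $\psi(t)$. Then $\psi_x(t)\le(t+\sum_z\Lambda(\lambda w_{xz}))/\lambda$, and (3) bounds the mean. Since $\Lambda$ increases and $\Lambda(u)/u^2$ decreases, $\Lambda(au)\le(1+a^2)\Lambda(u)$. Also $\Lambda(\lambda\pi_z)\le\mathbb E\Lambda(\lambda\pi_zA)$ and $\|1+f_m(A)^2\|_2\le1+\sqrt{24}$. Minkowski's inequality gives the $L^2$ bound.

If $\xi$ is optimal for $\psi_\pi(t)$, then $\varphi_x(t)\le\sum_zw_{xz}(1-\xi_z)$. Hence $\|\varphi_x(t)\|_2\le\sqrt2\,\varphi_\pi(t)\le3\varphi(t)$. Both $\psi_x$ and $\varphi_x$ are nondecreasing in $(w_{xz})_z$ by Lemma 1(a). Negative association therefore gives
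$$\operatorname{Var}\langle\psi_x(t)\rangle\le36\psi(t)^2/m,\qquad\operatorname{Var}\langle\varphi_x(t)\rangle\le9\varphi(t)^2/m.$$
Since $\mathbb E\varphi_x=1-\mathbb E\psi_x\ge\varphi$, the third claim follows.

It remains to bound $\mathbb E\psi_x(t)$ from below. Now take $\xi_z=\lambda\pi_zA_z/(1+\lambda\pi_zA_z)$ and $Q=\sum_zc(\xi_z)$, so that $\mathbb EQ=t$. The increasing function $\chi(u)=c(u/(1+u))$ satisfies $u\chi'(u)=(u/(1+u))^2$. Therefore
$$|\chi(uA)-\chi(u)|\le|\ln A|\,(1+A^2)\Big(\frac u{1+u}\Big)^2.$$
It follows that $\operatorname{Var}\chi(uA)\le C\chi(u)\le Ce\,\mathbb E\chi(uA)$, and so $\operatorname{Var}Q\le Ct$. By Lemma 1(a) and concavity,
$$\sum_zw_{xz}\xi_z\le\psi_x(Q)\le\psi_x(t)\,(1+|Q-t|/t).$$
The right side has mean at most $\mathbb E\psi_x(t)+C\psi(t)/\sqrt t$.

As a function of $A_z=a$, $\xi_z$ satisfies $a\xi_z'\le\xi_z$. Integration by parts then gives $\mathbb EA_z^2\xi_z\le3\mathbb EA_z\xi_z$. Since $f_m(a)\ge a-a^2/m$, the left side has mean at least $(1-3/m)\psi(t)$. Thus $\mathbb E\psi_x(t)\ge(1-3/m-C/\sqrt t)\psi(t)$, and Chebyshev's inequality finishes the proof. ∎

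The key step is that a low-rank matrix lying below $V$ must stay below a low quantile of $V$ in almost every cell.

**Lemma 3.** *Let $u=\ln(N/s)\ge1$ and $t\ge1$. Define row thresholds in one of two ways:*

*(i) $v_x=\rho_x-(1-1/n-4/\sqrt t)\,\psi_x(t)$;*

*(ii) $v_x=4\sum_zw_{xz}(1-\xi_z)$, for a fixed vector $\xi\in[0,1)^k$ with $\sum_zc(\xi_z)\le t$.*

*With probability at least $1-e^{-N}$, every real matrix $L\le V$ of rank at most $s$ satisfies*
$$\langle\mathbf 1\{L_{xy}>v_x\}\rangle\le40\,u\,e^{-u+t+3\sqrt t}.$$

*Proof.* Condition on $w$. We first show that
$$\mathbb P(V_{xy}\le v_x)\ge\beta:=\tfrac14e^{-t-3\sqrt t}. \tag{9}$$
In case (i), let $\xi$ and $\lambda$ be optimal for $\psi_x(t)$. In both cases put $V'=\sum_zw_{xz}f_n((1-\xi_z)A_z)$. We claim that $\mathbb P(V'\le v_x)\ge1/2$.

In case (ii) this is Markov's inequality. In case (i), (2) gives $\mathbb EV'\le\rho_x-(1-1/n)\psi_x(t)$. Moreover $w_{xz}(1-\xi_z)=\xi_z/\lambda$ and $\psi_x(t)\ge t/\lambda$. Hence $\operatorname{Var}V'\le4\sum_z\xi_z^2/\lambda^2\le8\psi_x(t)^2/t$, and Chebyshev's inequality proves the claim.

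Consider the log-likelihood ratio of the law of $((1-\xi_z)A_z)_z$ against that of $(A_z)_z$. At the point $((1-\xi_z)A_z)_z$ it equals $\sum_z(-\ln(1-\xi_z)-\xi_zA_z)$. This has mean at most $t$ and variance at most $2t$, so it exceeds $t+3\sqrt t$ with probability at most $1/4$. With probability at least $1/4$, therefore, it is at most $t+3\sqrt t$ and $V'\le v_x$. Changing measure on this event gives (9).

Let $\mathcal S$ be the family of all sets $\{(x,y):L_{xy}>v_x\}$ with $\operatorname{rank}L\le s$. It depends only on $w$. The entries of $L$ are $mn$ quadratic polynomials in $s(m+n)\le mn$ variables. Choose one $L$ for each member of $\mathcal S$, and raise all thresholds by a small common amount. This removes ties without changing those sets. With $M=\max\{m,n\}$, Warren's theorem gives
$$\ln|\mathcal S|\le2sM(u+\ln8e).$$

If $L\le V$, then $V_{xy}>v_x$ throughout the corresponding set $S$. For a fixed $S$ this has probability at most $e^{-\beta|S|}$, by (9) and negative association. By a union bound, with probability at least $1-e^{-M}$ every such $S$ has $|S|\le(\ln|\mathcal S|+M)/\beta\le10sMu/\beta$. Dividing by $mn=MN$ proves the lemma. ∎

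**Lemma 4.** *Let $t\ge1$, and let $h_x$ be as in Algorithm 1.*

*(a) $h_x$ is positive, and $\rho_x-h_x$ is nonnegative, nondecreasing and concave on $[0,\infty)$. At most a fraction $e^{-t}$ of row $x$ lies below $h_x(t)$. Also $\mathbb E[h_x(t)\mid w]\ge\varphi_x(t)$.*

*(b) Define $L$ by line 5, with $t$ in place of $T$ and with $s$ blocks of size at most $b=\lceil N/s\rceil$. Then $L\le V$, $L$ is a sum of $s$ nonnegative pieces of rank at most one, and*
$$\langle L\rangle\ge(1-be^{-t})\langle h(t)\rangle,\qquad\mathbb E\langle h(t)-L\rangle\le Cbe^{-t}\psi(t).$$

*Proof.* (a) Let $v_\lambda$ be the expression inside the supremum in line 3. It is affine and decreasing in $t$, and tends to $\min_yV_{xy}>0$ as $\lambda\to\infty$. By Jensen's inequality, $\rho_x-v_\lambda\ge t/\lambda$. This proves the first sentence.

By Markov's inequality, the fraction of $y$ with $V_{xy}\le v_\lambda-a$ is at most $e^{-t-\lambda a}$. Take $a=0$, and separately integrate over $a\ge0$. Letting $v_\lambda$ approach $h_x(t)$ gives the second sentence and
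$$\frac1n\sum_y(h_x(t)-V_{xy})_+\le e^{-t}(\rho_x-h_x(t)). \tag{10}$$
By (3), $\mathbb E[e^{-\lambda V_{xy}}\mid w]\le\prod_z(1+\lambda w_{xz})^{-1}$. Jensen's inequality then gives the last claim.

(b) Each cell lies in its own segment, so $L\le V$. On each block, $L$ is a function of $x$ times a function of $y$. Put $\kappa_x=\frac1n\sum_y(1-V_{xy}/h_x(t))_+$. By (a) and (10),
$$\kappa_x\le e^{-t}\min\Big\{1,\frac{\rho_x-h_x(t)}{h_x(t)}\Big\}\le2e^{-t}\,\frac{\rho_x-h_x(t)}{\rho_x}.$$
Bound the maximum over a segment by the sum. Then the average of $1-L_{xy}/h_x(t)$ over $y$ is at most a sum of at most $b$ terms $\kappa_{x'}$, with nonrandom and possibly repeated indices. This gives the first inequality.

For the second, use $h_x\le\rho_x$ and $\mathbb E[\kappa_{x'}\mid w]\le2e^{-t}\psi_{x'}(t)/\rho_{x'}$. We have $\|\rho_x\|_2\le\sqrt2$. Since $\psi_{x'}\le\rho_{x'}$,
$$\|\psi_{x'}(t)/\rho_{x'}\|_2\le2\|\psi_{x'}(t)\|_2+\mathbb P(\rho_{x'}<1/2)^{1/2}\le12\psi(t)+2\sigma\le16\psi(t).$$
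Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 1.* Let $u=\ln(N/s)\to\infty$. Apply Lemma 3(i) with $t=u-4\sqrt u$. With probability tending to 1, every $L\le V$ of rank at most $s$ exceeds $v$ on at most a fraction $\delta=40ue^{-\sqrt u}=o(1)$ of the cells. Hence
$$\langle L\rangle\le\langle v\rangle+\sqrt\delta\,\langle(V-v)^2\rangle^{1/2}.$$
By Lemma 2, $1-\langle v\rangle\sim\psi(t)$ and $\mathbb E(V_{xy}-v_x)^2\le C(\sigma^2+\psi(t)^2)\le C\psi(t)^2$. Therefore $\tau(s)\ge(1-o_P(1))\psi(u)$.

Conversely, Lemmas 2 and 4 with $t=u+\sqrt u$ give $\mathbb E\tau(s)\le(1+Ce^{-\sqrt u})\psi(t)=(1+o(1))\psi(u)$. Now apply (4). ∎

### 5.4 Proof of Theorem 2: Lower Bounds

Let $W$ be admissible, with states $1,2,\dots$ of probabilities $q_1\ge q_2\ge\cdots$. The error terms below depend on $p$ only, so the bounds hold for all $W$ at once.

**Case $r<1$.** For $i>s$ we have $q_i\le\|q\|_rs^{-1/r}$. This gives Stechkin's inequality $\sum_{i>s}q_i\le\|q\|_rs^{1-1/r}$, and so
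$$H_r(W)\ge\ln s+\tfrac r{1-r}\ln\tau(s).$$
Take any $\omega\to\infty$ with $\omega\le\ell$, and let $s=\lceil Ne^{-\omega}\rceil$. By Theorem 1 and Lemma 1(c), $\tau(s)\ge\sigma/4$ with probability tending to 1. In that event
$$G_r\ge\ell-\tfrac r{2-2r}H_2(Z)-\omega-\tfrac r{1-r}\ln4.$$
Since $\omega$ may grow arbitrarily slowly and $G_r\ge0$, the lower bound in (a) follows.

**Case $r=1$.** Put $\Psi=\int_0^\ell\psi$. By concavity, $\Psi\ge\ell\psi(\ell)/2$. Let $D=1-q_1\ge\tau(1)$. Since $q_i\le D/(i-1)$ for $i\ge2$,
$$H(W)\ge D\ln\frac1D+\sum_{i\ge2}q_i\ln(i-1)=D\ln\frac1D+\int_0^\infty\Pr(W>e^u+1)\,du.$$
For fixed $K$, monotonicity and Theorem 1 bound the integral below by
$$\frac\ell K\sum_{j=1}^{K-1}\tau(\lfloor N^{j/K}\rfloor+1)\ \sim\ \frac\ell K\sum_{j=1}^{K-1}\psi(j\ell/K)\ \ge\ (1-2/K)\Psi.$$
As $K$ is arbitrary, the integral is at least $(1-o_P(1))\Psi$.

If $\psi(\ell)\ge\ell^{-2}$, the second term in (b) is $o(\Psi)$ and we are done. Otherwise the whole right side of (b) is $o(1)$. If $D>1/e$, then $H(W)\ge-\ln q_1>1/e$, which suffices. If $D\le1/e$, then $D\ln\frac1D\ge\tau(1)\ln\frac1{\tau(1)}\sim\psi(\ell)\ln\frac1{\psi(\ell)}$.

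**Case $r>1$.** Here $H_r(W)=-r'\ln\|q\|_r$. Put $g=\min\{\ell/r',-\ln\varphi(\ell)\}$, so the target value is $r'g$. By passing to subsequences, we may assume that $g$ is bounded or that $g\to\infty$.

Suppose $g$ is bounded. Let $s=\lceil\ell\rceil$ and $\mu=q_1+\dots+q_s$. For finite $r$,
$$\|q\|_r^r\le\mu^r+(1-\mu)(\mu/s)^{r-1}\le\big(\mu+(1-\mu)s^{1-r}\big)^r.$$
Thus $\|q\|_r\le1-(1-s^{1-r})\tau(s)=1-(1-o_P(1))\psi(\ell)$. This also holds for $r=\infty$. Since $\psi(\ell)$ stays away from 1, the bound follows.

Suppose $g\to\infty$, and fix an integer $K\ge5$. For $j\in[K]$, let $v^j$ be the thresholds of Lemma 3(ii) with $t=j\ell/K$ and $\xi$ optimal for $\psi_\pi(t)$. Put $v^0=V$. By Lemma 1(b), $\varphi_\pi(j\ell/K)\le2\varphi(\ell)^{j/K}\le2e^{-jg/K}$. Minkowski's and Markov's inequalities give
$$\langle(v^j)^K\rangle^{1/K}=O_P(e^{-jg/K}),\qquad0\le j\le K.$$

Fix $1\le i<K$ and let $J=K-i$. Let $L\le V$ be the sum of the pieces of the first $\lfloor N^{i/K}\rfloor$ states, and put $\mu_i=\langle L\rangle$. Considering the first threshold that an entry exceeds gives
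$$L\le v^J+\sum_{j=1}^Jv^{j-1}\mathbf 1\{L>v^j\}.$$
By Lemma 3 and $g\le\ell$, with probability tending to 1 the $j$th indicator has average at most
$$\min\{1,e^{-(J-j-1)\ell/K}\}\le e^{-(J-j-1)g/K}.$$
The $(1-1/K)$th power of this bound is at most $e^{-(J-j-2)g/K}$. Hölder's inequality therefore gives
$$\mu_i=O_P\big(e^{-(K-i-3)g/K}\big).$$
This also holds for $i=K$ if we set $\mu_K=1$.

Divide the states into $K$ groups. Group $i$ has the indices in $[N^{(i-1)/K},N^{i/K})$, with no upper limit when $i=K$. It has total mass at most $\mu_i$ and largest mass at most $\mu_iN^{-(i-1)/K}$. So its $r$-norm is at most
$$\mu_iN^{-(i-1)/(Kr')}\le\mu_ie^{-(i-1)g/K}=O_P\big(e^{-(1-4/K)g}\big).$$
Summing over the groups gives $H_r(W)\ge(1-4/K)r'g-O_P(1)$. Since $K$ is arbitrary, the bound follows. ∎

### 5.5 Proof of Theorems 2 and 3: Upper Bounds

**Admissibility.** Each block of each layer has rank at most one, and $L^i\ge0$ for $i\ge1$. Fix a cell, and let $i$ be the least index in $[1,T-1]$ with $L^i_{xy}>0$. By telescoping, $\sum_{j\ge1}L^j_{xy}\le h_x(i)\le V_{xy}$. If there is no such index, the sum is $L^T_{xy}\le V_{xy}$. Hence $L^0\ge0$ and $W$ is admissible.

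**Layer masses.** Take $N$ large enough that $e^T\ge2T^2N$. Then $s_i\le e^{T-i}$ for all $i$. For $j\in[T]$ let $D_j=\sum_{i<j}\langle L^i\rangle$. By Lemma 4(a), the test in line 4 fails on at most a fraction $\lceil N/s_i\rceil e^{-i}\le2/i^2$ of each row. Therefore
$$D_j\le\langle\rho-h(j)\rangle+\sum_{i=j}^{T-1}\frac2{i^2}\langle h(i)-h(i+1)\rangle+\langle h(T)-L^T\rangle.$$
By concavity, $h_x(i)-h_x(i+1)\le(\rho_x-h_x(j))/j$ for $i\ge j$. By Lemma 4(b), the last term has mean at most $C\psi(T)/T^2\le C\psi(j)/j^2$. Since $\mathbb E\langle\rho-h(j)\rangle\le\psi(j)$,
$$\mathbb ED_j\le(1+C/j^2)\,\psi(j). \tag{11}$$

**Case $r<1$.** Layer $i<T$ has $s_i$ states and mass at most $D_{i+1}$. By Jensen's inequality, (11) and Lemma 1(c),
$$\mathbb E\|q\|_r^r\le1+\sum_{i<T}s_i^{1-r}\big(C\sigma\sqrt{i+1}\big)^r\le1+C_rN^{1-r}\sigma^r.$$
The last step uses $s_i\le i^2Ne^{-i}+1$ for $i\ge1$ and $T^2=o(N^{1-r})$. Markov's inequality gives the upper bound in (a).

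**Case $r=1$.** The layer index has entropy at most $D_T\ln(eT/D_T)$. The conditional entropy of $W$ given the layer is at most $\sum_i(T-i)\langle L^i\rangle=\sum_{j=1}^TD_j$. The function $D\ln(eT/D)$ is concave and increasing on $[0,T]$, and $T=\ell+O(\ln\ell)$. So (11) gives
$$\mathbb EH(W)\le\Psi+(1+o(1))\,\psi(\ell)\ln\frac1{\psi(\ell)}+O(\psi(\ell)\ln\ell).$$
The last term is $o(\Psi)$. Together with Section 5.4 and (4), this proves (b) for both $H(W)$ and $G_1$.

**Case $r>1$.** We have $\min\{H_r(X),H_r(Y)\}\le\ell$ and $H_r(W)\le-r'\ln\langle L^T\rangle$. It suffices to show that
$$-\ln\langle L^T\rangle\le-(1+o_P(1))\ln\varphi(\ell). \tag{12}$$
Since $D_T\ge\tau(1)$, Theorem 1, (11) and (4) give $1-\langle L^T\rangle=D_T\sim\psi(\ell)$. This proves (12) when $\varphi(\ell)$ stays away from 0.

Suppose instead that $\varphi(\ell)\to0$. Put $T'=T+\ln\ell$. Condition on $w$, and let $\lambda$ be optimal for $\varphi_x(T')$. By (3) and Markov's inequality, with probability at least $1-1/\ell$,
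$$\frac1n\sum_ye^{-\lambda V_{xy}}\le\ell\prod_z(1+\lambda w_{xz})^{-1}.$$
In that event $h_x(T)\ge\varphi_x(T')$. So $\langle(\varphi_x(T')-h_x(T))_+\rangle$ has conditional mean at most $\langle\varphi_x(T')\rangle/\ell$. By Lemmas 4(b), 2 and 1(b),
$$\langle L^T\rangle\ge(1-o_P(1))\varphi(T')\ge(1-o_P(1))\varphi(\ell)^{T'/\ell}.$$
Since $T'/\ell\to1$, (12) follows. ∎

### 5.6 Proof of Theorem 4

Theorem 2 holds along every sequence of $\pi$. For the first claim it is therefore enough to treat an arbitrary sequence with $H_r(Z)<\theta_r^*-\Delta$, and show that $G_r\ge\theta_r^*-\Delta$ with probability tending to 1. For the second, it is enough to exhibit one sequence for which $H_r(Z)$ and, with probability tending to 1, $G_r$ are below $\theta_r^*+\Delta$.

**Case $r<1$.** The number $\theta_r^*$ solves $\theta=\ell-\frac r{2-2r}\theta$. If $H_r(Z)<\theta_r^*$, then $H_2(Z)<\theta_r^*$, and Theorem 2(a) gives $G_r\ge\theta_r^*-O_P(1)$.

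Conversely, let $Z$ be uniform on $\lceil e^{\theta_r^*}\rceil$ states. Then $H_r(Z)=\theta_r^*+o(1)$ and $G_r=\theta_r^*+O_P(1)$.

**Case $r=1$.** The constant in $\theta_1^*$ is chosen so that
$$\tfrac43\,\ell^{3/2}e^{-\theta_1^*/2}=3\ln\ell\sim\theta_1^*. \tag{13}$$
Let $H(Z)<\theta_0:=\theta_1^*-\Delta$. Put $K=\lceil\ell^{3/2}\rceil$ and $\eta=\sum_{z\le K}\pi_z$.

If $\eta\ge\ell^{-1/2}$, use Lemma 1(a) with $\xi_z=\sqrt{\ell/K}$ for $z\le K$ and zero otherwise. For large $N$ this gives $\psi(\ell)\ge\ell^{-3/4}/2$. Hence $\Psi\ge\ell^{1/4}/4$, which is of larger order than $\theta_1^*$.

If $\eta<\ell^{-1/2}$, the law of $Z$ given $Z>K$ has entropy at most $\theta_0/(1-\eta)=\theta_0+o(1)$. Since $H_2\le H$,
$$\sigma_K^2\ge\sum_{z>K}\pi_z^2\ge(1-o(1))e^{-\theta_0}.$$
Integrating (8) and using (13) gives $\Psi\ge(1-o(1))e^{\Delta/2}\theta_1^*$. In both cases Theorem 2(b) gives $G_1>\theta_1^*$ with probability tending to 1.

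Conversely, let $Z$ be uniform on $k=\lfloor e^{\theta_1^*+\Delta/2}\rfloor$ states. Then $\psi(t)\le2\sqrt{t/k}$ for $t\ge1$, and the second term in Theorem 2(b) is at most $1/e$. By (13), $G_1\le(e^{-\Delta/4}+o_P(1))\theta_1^*$.

**Case $r>1$.** If $H_r(Z)<r'\ln2$, then
$$\tfrac12<\|\pi\|_r\le\sum_{z\le K}\pi_z+K^{-1/r'}.$$
By (7) with $K=\lceil\sqrt\ell\rceil$, we get $\psi(\ell)\ge\frac12-o(1)$. Theorem 2(c) gives $G_r\ge r'\ln2-o_P(1)$.

Conversely, let $\pi_1=1/2$ and spread the remaining mass evenly over $\lceil\ell^2\rceil$ states. Then $H_r(Z)\le r'\ln2$. By (6), $\psi(\ell)\le\frac12+o(1)$, so $G_r\le r'\ln2+o_P(1)$. ∎

### 5.7 Proof of Theorem 5

In this section constants depend on $m$ and $n$. Put $\varepsilon=\theta/\ln(1/\theta)$ and
$$I=\int_0^1\min\{1,(\varepsilon/a)^{n-1}\}\,da.$$
Then $I=\Theta(\varepsilon\ln(1/\varepsilon))=\Theta(\theta)$ for $n=2$, and $I=\Theta(\varepsilon)$ for $n\ge3$. We show that $\mathrm{Err}_1(\theta)=\Theta(I^{m-1})$.

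**Upper bound.** Suppose a distribution has entropy below $\theta$ and mass $D$ outside its largest atom. Then $D\le-\ln(1-D)<\theta$ and $D\ln(1/D)<\theta$, so $D\le\varepsilon$.

Let $H(Z)<\theta$ and $G_1<\theta$, and write $a=a_1$ and $b_x=b_{x1}$. By the above, $p$ is within $\ell_1$ distance $2\varepsilon$ of the table $a(x)b_x(y)$. It is also within $2\varepsilon$ of a product distribution $a'(x)b'(y)$. Taking marginals gives $\|a-a'\|_1\le4\varepsilon$, and hence $\sum_xa(x)\|b_x-b'\|_1\le8\varepsilon$. If $x_0$ maximizes $a$, it follows that
$$a(x)\|b_x-b_{x_0}\|_1\le8\varepsilon\quad\text{for all }x\ne x_0.$$
Fix $x_0$, and condition on $a$ and $b_{x_0}$. These $m-1$ events are then independent, with probabilities $O(\min\{1,(\varepsilon/a(x))^{n-1}\})$. The vector $(a(x))_{x\ne x_0}$ has bounded density. Integrating and summing over $x_0$ gives $O(I^{m-1})$, uniformly in $\pi$.

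**Lower bound.** Use the direct graph. Consider the event that $\min_yb_1(y)\ge1/(2n)$ and, for every $x\ge2$,
$$a(x)\le1/m,\qquad a(x)\|b_x-b_1\|_1\le\varepsilon/(4mn).$$
The vector $(a(x))_{x\ge2}$ has constant density on $[0,1/m]^{m-1}$, so this event has probability $\Omega(I^{m-1})$. On it,
$$p(x,y)\ge a(x)\big[1-2n\|b_x-b_1\|_1\big]_+\,b_1(y).$$
The right side is a rank-one piece of mass at least $1-\varepsilon/2$. Splitting the remainder into $N$ pieces gives $G_1\le\frac\varepsilon2\ln\frac{2eN}\varepsilon=(\frac12+o(1))\theta<\theta$. ∎

### 5.8 Proof of Corollary 1

We have $H(X,Y)\ge H_2(X,Y)=\ln(mn)-\ln\langle V^2\rangle$ and $\mathbb E\langle V^2\rangle\le4$. Hence $\min\{H(X),H(Y)\}=\ell-O_P(1)$.

Let $K=\lfloor\ell/\ln^2\ell\rfloor$, so that $K\ln K=o(\ell)$. Since $\pi_z\le1/z$,
$$\sum_{z>K}\pi_z\le H(Z)/\ln K\le\gamma+o(1).$$
By (7), $\Psi\ge(1-\gamma-o(1))\ell$. Theorem 2(b) gives the first claim.

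For the second, put $k'=\lceil\ell\ln\ell\rceil$ and $\eta=\min\{1,(\gamma\ln\ell-\ln2)/\ln k'\}$, so that $\eta\to\min\{1,\gamma\}$. Give one state mass $1-\eta$, and give $k'$ further states mass $\eta/k'$ each. Then $H(Z)\le\ln2+\eta\ln k'\le\gamma\ln\ell$. By (6), $\psi(\ell)\le1-\eta+o(1)$. Theorem 2(b) gives $G_1\le([1-\gamma]_++o_P(1))\,\ell$. ∎
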